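# Learning to be safe, once and for all

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner can discard every unsafe machine with probability one, and keep most of the safe ones, while taking a bounded expected number of unsafe actions. We ask how soon such a learner can be finished. Its *settling time* is the last round at which its set of approved machines changes. For the algorithm of Castellano, Bazerque and Mallada this time can have infinite mean, and we determine how far it can be improved. The probability of being unsettled at round $t$ can be made $O(e^{-\omega(t)})$, uniformly over instances, if and only if $\sum_t\sqrt{\omega(t)}\,t^{-3/2}<\infty$. Thus the tail $e^{-t/\log^{c}t}$ is attainable exactly when $c>2$. Over a horizon of $h$ rounds, the best exponential rate is asymptotic to $d^2/(2\log^2h)$, where $d$ is the Fisher–Rao length of the slack interval, for any fixed number of machines. One algorithm attains both limits, with an arbitrarily small increase in the expected number of unsafe actions.

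## I. Introduction

A safety layer tells a controller which actions it may use. Each time the layer withdraws an action, any policy that relied on it has to be revised. We therefore care about how many unsafe actions are tried, and also about when the list of approved actions becomes final.

Castellano, Bazerque and Mallada [1] address the first question for Bernoulli bandits, using a one-sided form of Wald's sequential probability ratio test (SPRT) [3]. Machines with success probability at most $\mu$ are removed almost surely. Those with success probability at least $\mu+\epsilon$ are kept with probability at least $1-\alpha$. The number of unsafe actions, called the *handicap*, has bounded expectation. The sequel [2] also bounds the expected time until all unsafe machines are gone.

These results do not say when the removals end, because machines between $\mu$ and $\mu+\epsilon$ can be removed too. Either verdict on such a machine is acceptable, but a very late one is disruptive. The theory of tests of power one [4], including its recent general forms [5], [6], concerns stopping times under the alternative and does not control this gap. Last exit times of estimators have been studied at a fixed parameter [7], whereas the difficulty here is uniformity in the parameter.

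The closest known obstructions come from approximation theory. Nacu and Peres [8] show that a coin-tossing procedure with exponential tails has an output probability that is analytic in the bias. Polynomial tails correspond to Hölder smoothness [9]. The probability of keeping a machine vanishes on $[0,\mu]$, so the same reasoning rules out exponential settling. Beurling's quasi-analyticity theorem [10, Ch. VII] goes further, to the necessary condition $\sum_t\omega(t)/t^2<\infty$. This still allows the tail $e^{-t/\log^2t}$, and it provides no algorithm.

We find the exact condition, which is strictly stronger (Theorem 1), and the optimal rate over a finite horizon with its constant (Theorem 2). The lower bounds cover all algorithms, even those that reinstate machines. The matching algorithm monitors whether the empirical means have drifted more than *any* instance would explain, and it samples most often the machines that look least safe.

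Several tools are borrowed. The level-set argument is in the spirit of Bang's proof of the Denjoy–Carleman theorem [11], and a similar square-root integral condition occurs for heat equations with absorption [12]. Comparing two sample sizes by conditioning on the number of successes follows [8]. The drift statistic is the binomial change-point likelihood ratio [13], and the soft-maximum potential is standard in online learning [14].

Section II defines the settling time, and Section III examines it for the SPRT. Section IV proves the lower bounds using a single machine. Section V gives the multi-armed algorithm and the main theorems. Section VI applies them to the test-bed of [1], and Section VII concludes.

## II. Problem statement

Fix $0<\mu<\nu<1$, where $\nu=\mu+\epsilon$, and fix $\alpha\in(0,1)$. An *instance* is a vector $(\mu_1,\dots,\mu_N)\in[0,1]^N$. Machine $n$ has a sequence of Bernoulli($\mu_n$) returns and reveals the next one each time it is operated. All returns are independent. The machine is *unsafe* if $\mu_n\le\mu$.

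In round $t$, an *inspector* operates at most one machine and then announces a set $\mathcal S_t$ of approved machines, starting from $\mathcal S_0=\{1,\dots,N\}$. It may use the whole history and an independent random seed $U$. Its handicap is the total number of rounds in which it operates an unsafe machine.

Let $\mathcal S_\infty$ be the set of machines that lie in $\mathcal S_t$ for all large $t$. The inspector is *valid* if, on every instance:

1. almost surely, $\mathcal S_\infty$ contains no unsafe machine;
2. among the machines with $\mu_n\ge\nu$, if there are any, the expected fraction in $\mathcal S_\infty$ is at least $1-\alpha$.

These are the guarantees of [1], with the safety ratio normalized as in [2]. Our figures of merit are the *settling time* and its worst-case tail,
$$
\tau=\sup\{t\ge1:\mathcal S_t\ne\mathcal S_{t-1}\},\qquad \psi(t)=\sup_{\text{instances}}P(\tau>t),
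$$
with $\sup\emptyset=0$. We measure the slack by its Fisher–Rao length
$$
d=\phi(\nu)-\phi(\mu),\qquad \phi(p)=2\arcsin\sqrt p .
$$

For one machine of parameter $p$, we write $P_p$ for the law and $\bar X(s)$ for the mean of its first $s$ returns. Let $D$ denote the Kullback–Leibler divergence between Bernoulli laws. Every possible value $x$ of $\bar X(s)$ satisfies [15, Sec. 11.1]
$$
(s+1)^{-1}e^{-sD(x\|p)}\le P_p(\bar X(s)=x)\le e^{-sD(x\|p)}. \tag{1}
$$

## III. Settling with the SPRT

The Relaxed Safety Inspector of [1] samples the remaining machines uniformly and keeps a score for each. The score rises by $\lambda_0=\log\frac{1-\mu}{1-\nu}$ after a zero and falls by $\lambda_1=\log\frac\nu\mu$ after a one. A machine is removed at the first pull $T^\alpha$ at which its score is at least $\log(1/\alpha)$. By [1, Lemma 3],
$$
P_p(T^\alpha<\infty)\le\alpha\qquad(p\ge\nu). \tag{2}
$$
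Put $\lambda=\lambda_0+\lambda_1$ and $p_0=\lambda_0/\lambda$.

**Lemma 1.** *We have $\mu<p_0<\nu$. For $p<p_0$,*
$$
\frac{\log(1/\alpha)}{\lambda(p_0-p)}\le\mathbb E_p[T^\alpha]\le\frac{\log(1/\alpha)+\lambda_0}{\lambda(p_0-p)} .
$$
*For $p=p_0$, the time $T^\alpha$ is almost surely finite and has infinite mean.*

*Proof.* The mean increment of the score is $\lambda(p_0-p)$. It equals $D(\mu\|\nu)>0$ at $\mu$ and $-D(\nu\|\mu)<0$ at $\nu$. The stopped score never exceeds $\log(1/\alpha)+\lambda_0$, so Wald's identity at $\min(T^\alpha,t)$ gives the upper bound as $t\to\infty$. The identity at $T^\alpha$ then gives the lower bound. At $p_0$ the score is a nondegenerate centered random walk, so it crosses the threshold almost surely. A finite mean would force its stopped value to have expectation zero. ∎

So a single machine inside the slack interval is enough to give $\mathbb E[\tau]=\infty$.

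**Remark.** The bound $1+\log(1/\alpha)/D(\mu\|\nu)$ in [1, Lemma 4] underestimates the overshoot. It tends to $1$ as $\nu\to1$, whereas $\mathbb E_\mu[T^\alpha]\ge1/(1-\mu)$ because the test must see a zero. We will therefore compare with the actual handicap of the Relaxed Safety Inspector.

## IV. Lower bounds from a single machine

Take any valid inspector, and set $\mu_1=p$ and $\mu_2=\dots=\mu_N=0$. The event $A_t=\{1\in\mathcal S_t\}$ is then determined by $U$ and the first $t$ returns $X_1,\dots,X_t$ of machine 1. Define $f_t(p)=P_p(A_t)$ and $f(p)=P_p(1\in\mathcal S_\infty)$. Each $f_t$ is a polynomial, and
$$
|f-f_t|\le\psi(t),\qquad f=0\ \text{on }[0,\mu],\qquad f(\nu)\ge1-\alpha. \tag{3}
$$

### A. Level sets

The function $f$ has to fall through infinitely many orders of magnitude between $\nu$ and $\mu$. We show that each of them uses up part of the slack. Let $\theta(p)=\log\frac p{1-p}$, so that $\theta(\nu)-\theta(\mu)=\lambda$.

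**Lemma 2.** *If $f_t$ is not identically zero, then $\sqrt{-\log f_t}$ is $\sqrt{t/8}$-Lipschitz as a function of $\theta$.*

*Proof.* The laws of $(U,X_1,\dots,X_t)$ are equivalent for $p\in(0,1)$, so we may assume $0<f_t<1$ there. Put $L=-\log f_t$ and $Z=\sum_{i\le t}(X_i-p)$. Differentiation gives $dL/d\theta=-\mathbb E_p[Z\mid A_t]$. By Jensen's inequality and Hoeffding's lemma, for every real $\xi$,
$$
\xi\,\mathbb E_p[Z\mid A_t]\le\log\mathbb E_p[e^{\xi Z}\mid A_t]\le \xi^2t/8+L .
$$
Optimizing over $\xi$ yields $|dL/d\theta|\le\sqrt{tL/2}$, which is the claim. ∎

**Lemma 3.** *Let $L_j=\log\frac{4^j}{1-\alpha}$. If the positive integers $m_j$ satisfy $\psi(m_j)\le e^{-L_j}$ for all $j\ge1$, then*
$$
\sum_{j\ge1}\frac1{\sqrt{m_jL_j}}\le2\lambda. \tag{4}
$$

*Proof.* By (3), $f$ is a uniform limit of polynomials and hence continuous. So there are points $\nu\ge q_0>q_1>\dots>\mu$ with $f(q_j)=e^{-L_j}$. For $t=m_j$, (3) gives $f_t(q_{j-1})\ge3e^{-L_j}$ and $f_t(q_j)\le2e^{-L_j}$. By Lemma 2,
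$$
\sqrt{m_j/8}\,\big(\theta(q_{j-1})-\theta(q_j)\big)\ge\sqrt{L_j-\log2}-\sqrt{L_j-\log3}\ge\frac{\log(3/2)}{2\sqrt{L_j}} .
$$
Since $\sqrt2\log(3/2)>1/2$, the $j$-th term of (4) is at most $2(\theta(q_{j-1})-\theta(q_j))$. These bounds telescope. ∎

### B. Drifting averages

For the sharp constant we need the cost of moving an empirical mean. Let $1\le s<t$, and let $(x,y)$ be a possible value of $(\bar X(s),\bar X(t))$. The last $t-s$ returns then have mean $x'=(ty-sx)/(t-s)$. Define
$$
G_{s,t}(x,y)=sD(x\|y)+(t-s)D(x'\|y).
$$

**Lemma 4.** *Write $G=G_{s,t}(x,y)$.*

*(i) The probability $P_p(\bar X(s)=x\mid\bar X(t)=y)$ does not depend on $p$, and lies between $(t+1)^{-2}e^{-G}$ and $(t+1)e^{-G}$.*

*(ii) $G\ge2s(x-y)^2$.*

*(iii) If $x-y\to0$, while $s/(t-s)$ stays bounded and $y$ stays in a compact subset of $(0,1)$, then uniformly*
$$
(\phi(x)-\phi(y))^2=(2+o(1))\left(\tfrac1s-\tfrac1t\right)G .
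$$

*Proof.* Given $\bar X(t)$, all orderings of the returns are equally likely. We may therefore take $p=y$ and apply (1) to the two blocks and to the whole sample. This proves (i), and (ii) is Pinsker's inequality. For (iii), note that $x'-y=-s(x-y)/(t-s)\to0$. Taylor expansion gives
$$
G=(1+o(1))\frac{(x-y)^2}{2y(1-y)}\cdot\frac{st}{t-s},
$$
and $\phi'(y)^2=1/(y(1-y))$. ∎

Suppose the empirical mean slides slowly from $\nu$ to $\mu$. At each moment the path so far is fairly likely under the parameter equal to the current mean. An inspector that settles quickly cannot remove the machine on all such paths. The next proof makes this precise.

**Lemma 5.** *Fix $C>1$ and $b>1$, and put $g=d^2/(2\log^2h)$. For all large $h$, no valid inspector satisfies $\psi(t)\le Ce^{-b^3gt}$ for all $t\le h$.*

*Proof.* Suppose one does. All estimates are for $h\to\infty$, uniformly in $k$ and in the inspector. Let $t_k=\lceil b^k\log^4h\rceil$, and let $K\sim\log h/\log b$ be the last index with $t_K\le h$. Since $gt_0/\log h\to\infty$, every fixed power of $h$ is $e^{o(gt_k)}$. In particular,
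$$
(h+1)\psi(t_k)<e^{-bgt_{k+1}}\qquad(k\le K). \tag{5}
$$

Put $u_k(y)=P_p(A_{t_k}\mid\bar X(t_k)=y)$, which does not depend on $p$. By (3), $f_{t_0}(\nu)\ge1-\alpha-o(1)$. Chebyshev's inequality then gives a value $y_0=\nu+o(1)$ with $u_0(y_0)\ge(1-\alpha)/2$.

Let $\Delta=(\phi(y_0)-\phi(\mu))/K$. Define $y_k$ by rounding $\phi^{-1}(\phi(y_0)-k\Delta)$ down to a multiple of $1/t_k$. Then $y_K\le\mu$. The rounding errors are $o(\Delta)$, so
$$
\phi(y_k)-\phi(y_{k+1})=(1+o(1))\,d\log b/\log h .
$$
Each pair $(y_k,y_{k+1})$ is possible, because the block between them has mean $y_k+o(1)\in(0,1)$. Lemma 4(iii) gives
$$
G_{t_k,t_{k+1}}(y_k,y_{k+1})=(1+o(1))\frac{b\log^2b}{(b-1)^2}\,g\,(t_{k+1}-t_k).
$$
The fraction is at most one. Hence, by Lemma 4(i),
$$
P\big(\bar X(t_k)=y_k\mid\bar X(t_{k+1})=y_{k+1}\big)\ge2e^{-bg(t_{k+1}-t_k)} .
$$

Given $\bar X(t_k)$, the event $A_{t_k}$ is independent of $\bar X(t_{k+1})$. Also, $A_{t_k}\setminus A_{t_{k+1}}\subseteq\{\tau>t_k\}$. Computing under $p=y_{k+1}$ and using (1), this difference has probability at most $(h+1)\psi(t_k)$ given $\bar X(t_{k+1})=y_{k+1}$. Therefore
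$$
u_{k+1}(y_{k+1})\ge2e^{-bg(t_{k+1}-t_k)}u_k(y_k)-(h+1)\psi(t_k).
$$
By (5) and induction, $u_k(y_k)\ge e^{-bgt_k}$ for all $k\le K$. Using (1) and (5) once more,
$$
f_{t_K}(y_K)\ge e^{-bgt_K}/(h+1)>\psi(t_K).
$$
Since $f(y_K)=0$, this contradicts (3). ∎

## V. Learning to settle

We return to $N$ machines. Lemma 4(i) shows that a large value of $G$ is unlikely on every instance, so it can trigger removals without spoiling the tail of $\tau$. When $G$ stays small, the empirical means cannot travel far.

The design parameters are a nondecreasing target $\omega\ge0$, an integer $t_0$, a ratio $b\in(1,2]$, a margin $\beta\in(0,d/4)$ and a probability $\zeta\in(0,1)$. Put
$$
t_k=\lceil b^kt_0\rceil,\qquad \Omega_k=\omega(t_k)+4N(k+1)\log(t_k+1),\qquad r=\frac{\log(2N)}\beta .
$$
Let $s_{n,k}$ and $y_{n,k}$ be the number of pulls and the empirical mean of machine $n$ at round $t_k$. Its *deficit* $z_{n,k}$ is $\phi(\nu)-\phi(y_{n,k})$, clipped to $[0,d]$. To *purge* at $t_k$ is to remove every machine with $z_{n,k}>\beta$.

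> **Algorithm 1: Settling Inspector**
>
> 1. Set $\alpha'=\alpha/2$ with probability $\zeta$, and $\alpha'=\alpha$ otherwise. For $t_0$ rounds, visit the remaining machines cyclically and apply the SPRT of level $\alpha'$. Purge at $t_0$, and set $B_0=0$.
> 2. For $k=0,1,\dots$, while some machine remains:
>    - For $n\in\mathcal S_{t_k}$, set $w_{n,k}=e^{rz_{n,k}}/\sum_{i\in\mathcal S_{t_k}}e^{rz_{i,k}}$.
>    - Operate machine $n$ for $w_{n,k}(t_{k+1}-t_k)$ rounds, rounded up or down so that the total is $t_{k+1}-t_k$.
>    - Set $G_{n,k}=G_{s_{n,k},s_{n,k+1}}(y_{n,k},y_{n,k+1})$ and $B_{k+1}=B_k+\sum_{n\in\mathcal S_{t_k}}G_{n,k}$.
>    - If $B_{k+1}\ge\Omega_{k+1}$, purge at $t_{k+1}$.

Every weight is at least $w_*=e^{-rd}/N$. We always take $t_0$ large enough that the $t_k$ increase strictly and every machine, up to its removal, satisfies
$$
s_{n,k}\ge w_*t_k/2,\qquad s_{n,k+1}-s_{n,k}\ge w_*(t_{k+1}-t_k)/2. \tag{6}
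$$

**Lemma 6.** *Algorithm 1 has $\psi(t)\le e^{-\omega(t)}$ for all $t\ge t_0$.*

*Proof.* Fix $k\ge1$. A *record* lists, for each machine and each $j\le k$, either $(s_{n,j},y_{n,j})$ or a mark that the machine had already been removed. There are at most $(t_k+1)^{2N(k+1)}$ records, and each determines $B_k$.

A given record can occur only if every machine's return sequence has the listed means at the listed counts. These events concern fixed counts and are independent across machines. The empirical means of one machine form a Markov chain, also in reverse time. By Lemma 4(i), the record thus has probability at most $(t_k+1)^{Nk}e^{-B_k}$ on every instance.

Summing over records gives $P(B_k\ge\Omega_k)\le(t_k+1)^{-2}e^{-\omega(t_k)}$. After $t_0$ the approved set changes only at purges, so summing over $t_k>t$ proves the claim. ∎

Let $\ell_k=1/t_k-1/t_{k+1}$. The distance that the means can travel between purges is governed by
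$$
R=\sup\Big\{\sum_{k\ge0}\sqrt{2\ell_kc_k}\ :\ c_k\ge0,\ \ c_0+\dots+c_k\le\Omega_{k+1}\ \text{for all }k\Big\}. \tag{7}
$$

**Lemma 7.** *There is $\sigma>0$, depending only on $N,\mu,\nu,b,\beta$, with the following property. Suppose that*
$$
t_0\ge1/\sigma,\qquad \Omega_k\le\sigma t_k\ \ (k\ge1),\qquad R\le d-4\beta. \tag{8}
$$
*Then, on every sample path, $z_{n,m}\le d-\beta$ for all $m$ and all $n\in\mathcal S_{t_m}$.*

*Proof.* Implied constants depend only on $N,\mu,\nu,b,\beta$. Terms $o(1)$ tend to zero with $\sigma$, uniformly in everything else.

Let $t_j$ be the last purge up to and including $t_m$. We may assume $j<m$ and $\mathcal S_{t_j}\ne\emptyset$. Sums over $n$ run over this set, and $j\le k<m$. Put $\Delta_k=\sqrt{2\ell_k(B_{k+1}-B_k)}$. We have $B_{k+1}<\Omega_{k+1}$, and $\Omega_k$ is nondecreasing. So these increments of $B$, padded with zeros, are feasible in (7). Thus
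$$
\sum_{k=j}^{m-1}\Delta_k\le R,\qquad \Delta_k=O(\sqrt\sigma).
$$

*The counts follow the weights.* By Lemma 4(ii) and (6), $y_{n,k+1}-y_{n,k}=O(\Delta_k)$. The deficit is a Lipschitz function of the mean, so $\delta_{n,k}:=z_{n,k+1}-z_{n,k}=O(\Delta_k)$. Hence $w_{n,k+1}-w_{n,k}=o(1)$.

The error $e_{n,k}=s_{n,k}/t_k-w_{n,k}$ lies in $[-1,1]$, and the sampling rule gives $e_{n,k+1}=e_{n,k}/b+o(1)$. Consequently both $s_{n,k}/t_k$ and $s_{n,k+1}/t_{k+1}$ are within $b^{j-k}+o(1)$ of $w_{n,k}$. With (6) and the sampling rule, this yields
$$
w_{n,k}\Big(\frac1{s_{n,k}}-\frac1{s_{n,k+1}}\Big)\le\big(1+O(b^{j-k})+o(1)\big)\ell_k. \tag{9}
$$

*The deficits move slowly.* If $\delta_{n,k}\ne0$, the segment between $y_{n,k}$ and $y_{n,k+1}$ meets $[\mu,\nu]$. By (6), Lemma 4(iii) then applies. Clipping does not increase distances, so in every case
$$
\delta_{n,k}^2\le(2+o(1))\Big(\frac1{s_{n,k}}-\frac1{s_{n,k+1}}\Big)G_{n,k}.
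$$
Multiply by $w_{n,k}$, use (9) and sum over $n$. The weights sum to one, so the Cauchy–Schwarz inequality gives
$$
\sum_nw_{n,k}\delta_{n,k}\le\Big(\sum_nw_{n,k}\delta_{n,k}^2\Big)^{1/2}\le\big(1+O(b^{j-k})+o(1)\big)\Delta_k .
$$

*The potential stays low.* Let $\Phi_k=r^{-1}\log\sum_ne^{rz_{n,k}}$. The purge at $t_j$ ensures $\Phi_j\le\beta+r^{-1}\log N\le2\beta$. Moreover,
$$
\Phi_{k+1}-\Phi_k=\frac1r\log\sum_nw_{n,k}e^{r\delta_{n,k}}\le\sum_nw_{n,k}\delta_{n,k}+O(\Delta_k^2).
$$
Summing over $k$, and using $\sum_kb^{j-k}\Delta_k=O(\sqrt\sigma)$, we get
$$
\max_nz_{n,m}\le\Phi_m\le2\beta+(1+o(1))R+o(1).
$$
By (8), this is at most $d-\beta$ when $\sigma$ is small. ∎

**Lemma 8.** *Given $\eta>0$, one can choose $\zeta$ and decrease $\sigma$, independently of $\omega$, so that (8) implies the following. Algorithm 1 is valid, and on every instance its expected handicap exceeds that of the Relaxed Safety Inspector by at most $\eta$.*

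*Proof.* There is $a>0$ such that a deficit at most $d-\beta$ implies a mean at least $\mu+a$, and a deficit above $\beta$ implies a mean at most $\nu-a$. Put
$$
\pi_k=\sum_{s\ge w_*t_k/2}e^{-2a^2s},\qquad \Pi=\sum_{k\ge0}t_{k+1}\pi_k .
$$
Then $\Pi\to0$ as $t_0\to\infty$.

By Lemma 7, (6) and Hoeffding's inequality, an unsafe machine belongs to $\mathcal S_{t_k}$ with probability at most $\pi_k$. It is therefore removed almost surely. Its expected number of pulls is at most
$$
\mathbb E_{\mu_n}[T^\alpha]+\zeta\,\mathbb E_{\mu_n}[T^{\alpha/2}]+\Pi .
$$
The first term is its expected number of pulls under the Relaxed Safety Inspector. By Lemma 1, we can choose $\zeta$ so that the second is at most $\eta/(2N)$ for all $\mu_n\le\mu$.

A machine with $\mu_n\ge\nu$ is removed by the SPRT with probability at most $\alpha(1-\zeta/2)$, by (2). It is purged at $t_k$ with probability at most $\pi_k$, again by (6) and Hoeffding's inequality. It remains to take $\sigma$ so small that $\Pi\le\min\{\eta/(2N),\alpha\zeta/2\}$. ∎

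We can now match the lower bounds. In both theorems $N,\mu,\nu,\alpha$ and $\eta>0$ are arbitrary and fixed.

**Theorem 1.** *Let $\omega:\mathbb N\to[0,\infty)$ be nondecreasing. A valid inspector with $\psi(t)=O(e^{-\omega(t)})$ exists if and only if*
$$
\sum_{t\ge1}\frac{\sqrt{\omega(t)}}{t^{3/2}}<\infty. \tag{10}
$$
*When (10) holds, Algorithm 1 attains this tail with the handicap guarantee of Lemma 8.*

*Proof. Necessity.* We may assume that $\omega$ is unbounded, so $\psi(t)\to0$. Let $m_j$ be the least $t\ge1$ with $\psi(t)\le e^{-L_j}$, and let $J(t)=\#\{j\ge1:m_j\le t\}$. Then $\psi(t)>e^{-L_{J(t)+1}}$, so $\omega(t)\le J(t)\log4+O(1)$. Since $\sqrt J\le\sum_{j\le J}j^{-1/2}$,
$$
\sum_t\frac{\sqrt{J(t)}}{t^{3/2}}\le\sum_j\frac1{\sqrt j}\sum_{t\ge m_j}t^{-3/2}\le3\sum_j\frac1{\sqrt{jm_j}} .
$$
The last sum is finite by Lemma 3, because $L_j=O(j)$.

*Sufficiency.* Take $b=2$, $\beta=d/8$, and $t_0$ a power of two. By monotonicity, (10) implies $\sum_i\sqrt{\omega(2^i)/2^i}<\infty$. Since $\Omega_k=\omega(t_k)+O(\log^2t_k)$,
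$$
R\le\sum_{k\ge1}\sqrt{2\Omega_k/t_k}\longrightarrow0\qquad(t_0\to\infty).
$$
So all of (8) holds for large $t_0$, and Lemmas 6 and 8 apply. ∎

**Theorem 2.** *Fix $C>1$. Let $\gamma^*(h)$ be the supremum of the rates $\gamma$ for which some valid inspector has $\psi(t)\le Ce^{-\gamma t}$ for all $t\le h$. Then*
$$
\lim_{h\to\infty}\gamma^*(h)\log^2h=\frac{d^2}2=2\big(\arcsin\sqrt{\mu+\epsilon}-\arcsin\sqrt\mu\,\big)^2 .
$$
*Algorithm 1 attains every smaller constant with the handicap guarantee of Lemma 8.*

*Proof.* Lemma 5 with $b\downarrow1$ bounds the upper limit. For the lower limit, fix $0<d'<d$. Choose $b$ near $1$ and $\beta$ small so that
$$
\frac{b-1}{\sqrt b\,\log b}\,d'<d-4\beta .
$$
Take $\gamma=d'^2/(2\log^2h)$, $\omega(t)=\gamma\min(t,h)$ and $t_0=\lceil\log h\rceil$. Again $\Omega_k=\omega(t_k)+O(\log^2t_k)$, so the first two conditions of (8) hold for large $h$.

To bound $R$, let $(c_k)$ be feasible in (7). Each term satisfies
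$$
\sqrt{2\ell_kc_k}=O\Big(\sqrt{\gamma\min(1,h/t_k)}+\frac{\log t_k}{\sqrt{t_k}}\Big).
$$
Hence the indices with $t_k<\log^3h$ or $t_k>h$ contribute $O(\sqrt\gamma\log\log h+t_0^{-1/2}\log t_0)=o(1)$ in total.

There are $K\sim\log h/\log b$ other indices. For these, $\Omega_{k+1}\le(1+o(1))\gamma t_{k+1}$ and $\ell_k=(b-1+o(1))/t_{k+1}$. Summation by parts over this range gives
$$
\sum_k\frac{c_k}{t_{k+1}}\le(1+o(1))\,\gamma\Big(1+\sum_kt_k\ell_k\Big)=(1+o(1))\,\gamma K\,\frac{b-1}b .
$$
By the Cauchy–Schwarz inequality,
$$
R\le(1+o(1))\,K\sqrt{2\gamma}\,\frac{b-1}{\sqrt b}+o(1)=\frac{b-1}{\sqrt b\,\log b}\,d'+o(1).
$$
Thus (8) holds for large $h$. Lemma 8 gives validity, and Lemma 6 gives $\psi(t)\le e^{-\gamma t}$ for $t_0\le t\le h$. For $t<t_0$ we have $Ce^{-\gamma t}\ge1$, because $\gamma t_0\to0$. ∎

**Remark.** Time counts the pulls of all machines together, yet the limit does not depend on $N$. Cycling through independent copies of a valid one-machine removal rule loses at least a factor $N$. To see this, set $N-1$ of the parameters to $\nu$. Those machines all stay with probability at least $(1-\alpha)^{N-1}$, so the one-machine tail at $t$ is at most $(1-\alpha)^{1-N}\psi(Nt)$. Theorem 2 for one machine then limits the rate to $(1+o(1))d^2/(2N\log^2h)$. We do not claim that the convergence in Theorem 2 is uniform in $N$.

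**Remark.** The logarithms are the price of serving many deadlines at once. For a single large deadline $t_0$, take $b=2$, $\beta=d/8$ and the constant target $\omega\equiv ct_0$. Then $R=O(\sqrt c)+o(1)$, so (8) holds for a small fixed $c>0$, and $\psi(t_0)\le e^{-ct_0}$.

## VI. Example: a large fleet

The experiments of [1] use $\mu=0.9$ and $\epsilon=0.05$, with parameters drawn uniformly from $(0.8,1)$. Our formulas give $p_0\approx0.928$ and $d^2/2\approx0.0185$. The obstruction persists on such random instances.

**Corollary 1.** *Draw $\mu_1,\mu_2,\dots$ independently from a density bounded away from zero on $[\mu,\nu]$. Monitor each machine with an independent copy of one fixed, valid, one-machine inspector. Let $\tau_n$ be the settling time of copy $n$ on its own clock, and let $\tau^{(N)}=\max_{n\le N}\tau_n$. Almost surely:*

*(a) for the SPRT, $\limsup_N\tau^{(N)}/N=\infty$;*

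*(b) for any inspector, $\limsup_N\tau^{(N)}/\big(\log N\,(\log\log N)^2\big)=\infty$;*

*(c) for each $c>2$, Algorithm 1 can be tuned so that $\tau^{(N)}=O\big(\log N\,(\log\log N)^c\big)$.*

*Proof.* The $\tau_n$ are i.i.d. For (a), integrating the lower bound of Lemma 1 over $p\in(\mu,p_0)$ gives $\mathbb E[\tau_1]=\infty$, and the second Borel–Cantelli lemma applies. For (c), use Theorem 1 with $\omega(t)=t/\log^ct$ for large $t$. Then $P(\tau_n>2\log n\,(\log\log n)^c)\le n^{-2+o(1)}$, which is summable.

Suppose that (b) fails. By the second Borel–Cantelli lemma, $\sum_nP(\tau_1>C\log n\,(\log\log n)^2)$ converges for some $C$. Its terms are eventually nonincreasing, so they are $O(1/n)$. Hence $P(\tau_1>t)=O(e^{-\kappa t/\log^2t})$ for some $\kappa>0$.

Now $Q_s(p)=P_p(\mathcal S_s\ne\mathcal S_{s-1})$ is a polynomial of degree at most $s$, nonnegative on $[0,1]$. Expanding it in the Legendre polynomials of $[\mu,\nu]$, which are bounded by one, gives
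$$
\max_{[\mu,\nu]}Q_s\le\frac{(s+1)^2}\epsilon\int_\mu^\nu Q_s(p)\,dp=O\big(s^2P(\tau_1\ge s)\big).
$$
Summing over $s>t$ shows that $P_p(\tau>t)=O(e^{-\kappa t/(2\log^2t)})$ uniformly on $[\mu,\nu]$. Lemma 3 and the necessity part of Theorem 1 use only parameters in this interval. They would therefore give $\sum_{t\ge2}1/(t\log t)<\infty$, which is false. ∎

## VII. Conclusions

Removing unsafe machines with probability one limits how quickly a learner can reach its final list of approved machines. The attainable tails are exactly those satisfying (10), and the best exponential rate up to a horizon $h$ is asymptotic to $d^2/(2\log^2h)$. The SPRT is far from these limits, since its settling time can have infinite mean. The Settling Inspector reaches them with the same safety-ratio guarantee and an arbitrarily small increase in expected handicap.

## References

[1] A. Castellano, J. Bazerque, and E. Mallada, "Learning to be safe, in finite time," arXiv:2010.00417, 2020.

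[2] A. Castellano, H. Min, J. Bazerque, and E. Mallada, "Learning to act safely with limited exposure and almost sure certainty," arXiv:2105.08748, 2021.

[3] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

[4] H. Robbins and D. Siegmund, "The expected sample size of some tests of power one," *Ann. Statist.*, vol. 2, 1974.

[5] S. Agrawal, A. Ram, and A. Ramdas, "On stopping times of power-one sequential tests: Tight lower and upper bounds," arXiv:2504.19952, 2025.

[6] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[7] N. L. Hjort and G. Fenstad, "On the last time and the number of times an estimator is more than ε from its target value," *Ann. Statist.*, vol. 20, 1992.

[8] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

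[9] O. Holtz, F. Nazarov, and Y. Peres, "New coins from old, smoothly," *Constr. Approx.*, vol. 33, 2011.

[10] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[11] T. Bang, "The theory of metric spaces applied to infinitely differentiable functions," *Math. Scand.*, vol. 1, 1953.

[12] A. Shishkov and L. Véron, "The balance between diffusion and absorption in semilinear parabolic equations," *Rend. Lincei Mat. Appl.*, vol. 18, 2007.

[13] D. V. Hinkley and E. A. Hinkley, "Inference about the change-point in a sequence of binomial variables," *Biometrika*, vol. 57, 1970.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
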